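\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ran}{ran}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{corr}[prop]{Corollary}

\title{Likelihood estimation of the spectral edge of stationary determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier transform of the kernel of a Bessel-type determinantal point process (DPP) is a multiple of the indicator function of a ball. Estimating its range therefore means locating a discontinuity, a problem which usually leads to fast rates and non-Gaussian limits. We show that this does not happen here. Below the maximal intensity, and in every dimension, the Fisher information is at most proportional to the volume of the window. The model is locally asymptotically normal, and the exact maximum likelihood estimator is asymptotically normal and efficient at the square root rate. These results hold for a class of band-limited isotropic DPPs whose spectral density may have infinitely many jumps. The discontinuity does affect the second derivative of the likelihood: for the Bessel-type model on the line, the ratio of the observed information to its mean converges to an exponential variable.
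\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) are standard models for regular spatial point patterns \cite{LMR}. A stationary DPP on $\R^d$ is specified by the Fourier transform $\hat K_0$ of its kernel, which we call its spectral density. We consider likelihood inference from a single realization, observed in a window $W$ whose size tends to infinity.

Among the usual parametric families, the Bessel-type family \cite{BL16} stands apart. Its spectral density is $p\one_{\|\xi\|\le R}$, where $1/R$ is proportional to the range parameter. When $d=1$ it is the thinned sine process. In the work of Poinas and Lavancier \cite{PL} on approximate likelihoods, it is the one standard family that fails the assumptions of the theory. It also behaves oddly in their simulations. The approximate likelihood may have two maxima close to the true value, and nominal $95\%$ intervals based on the observed information have coverage between $12\%$ and $82.2\%$.

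This raises a question about the model itself: \emph{is it statistically regular?} There is reason to doubt it. For Gaussian time series, the location of a jump of the spectral density is a non-regular parameter, and the likelihood ratio is not locally asymptotically normal \cite{Tani}. Moreover, a DPP on a torus is generated by selecting each frequency $\xi$ independently with probability $\hat K_0(\xi)$ \cite{HKPV}, and the selected frequencies determine $R$ much more precisely than $|W|^{-1/2}$. Moment estimators reach the rate $|W|^{-1/2}$ \cite{BL17}, but the likelihood uses correlations of all orders and might do better.

Our contribution is to show that it does not, for any $p<1$ and any $d$. We bound the Fisher information by a constant times $|W|$, whatever the shape of $W$. From this we deduce local asymptotic normality and the efficiency of the maximum likelihood estimator (MLE). No continuity of the spectral density is needed away from the origin. We also prove that, when $d=1$, the observed information of the Bessel-type model obeys no law of large numbers. The classical argument through the convergence of the Hessian is thus unavailable.

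The main difficulty is that the score is carried by the sphere $\|\xi\|=R$, whereas operator bounds only control integrals over sets of positive volume. In addition, the kernel is not integrable, and the kernel matrices have arbitrarily small eigenvalues. We combine two estimates on thin shells along the sphere. The first comes from a martingale in $p$. The second is deterministic, and comes from the fact that translating the spectral density does not change the DPP. Each one controls the error term of the other.

The closest earlier results seem to be the following. Asymptotic normality of the MLE is proved in \cite{Brunel} for independent copies of a DPP on a finite set. In \cite{PL}, the approximation of the likelihood is justified on $\mathbb Z^d$ for continuous positive spectral densities, and the behaviour of the MLE is left open. General upper bounds on the Hellinger distance between DPPs are given in \cite{Bar13,Bar26}. For common eigenfunctions they amount to comparing the frequency selections. In a periodic Bessel-type model this bounds the squared distance by the number of frequencies between two spheres, typically of order $|W||R-R'|$, while we obtain the sharp order $|W||R-R'|^2$. Our martingale is a version of the conditional kernel martingale of Bufetov, Qiu and Shamov \cite{BQS}, for the conditioning on a thinned configuration studied by Claeys and Glesner \cite{CG}. To pass from the information bound to limit theorems, we use the methods of Newman \cite{New} and of Ibragimov and Has'minskii \cite{IH}.

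Section~\ref{sec:def} fixes the notation. The general results are stated in Section~\ref{sec:lik} and applied to the Bessel-type family in Section~\ref{sec:bessel}. Section~\ref{sec:concl} contains concluding remarks. The proofs are in Section~\ref{sec:proofs}, with two auxiliary lemmas in the appendix.

\section{Definitions and notation}\label{sec:def}

A window is a bounded Borel set $W\subset\R^d$ of volume $|W|>0$, and $N=N(W)$ is the number of points in it. For a kernel $F$ and a finite set $X$, we write $F[X]=(F(x,y))_{x,y\in X}$. We set $e_\xi(x)=e^{2i\pi x\cdot\xi}$. Inner products are antilinear in the first variable, $vv^*$ is the operator $a\mapsto\langle v,a\rangle v$, and $\|\cdot\|_r$ is the Schatten norm. Bounded functions are identified with multiplication operators. A function of a configuration is \emph{increasing} if it does not decrease when a point is added.

The DPP with Hermitian kernel $K$ is the simple point process with joint intensities $\det K[\{x_1,\dots,x_n\}]$. Let $K$ be continuous, and assume that the associated operator $\mathcal K_W$ on $L^2(W)$ is non-negative with norm less than one. Let $L_{[W]}$ be the continuous kernel of $\mathcal K_W(\Id-\mathcal K_W)^{-1}$. With respect to the measure $\lambda=\sum_n\der x_1\cdots\der x_n/n!$ on finite subsets of $W$, the DPP has density \cite{Macchi}
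\begin{equation}\label{dens}
f_W(X)=\det(\Id-\mathcal K_W)\det L_{[W]}[X]=\sum_{m\ge0}\frac{(-1)^m}{m!}\int_{W^m}\det K[X\cup Y]\,\der Y .
\end{equation}

By Hadamard's inequality, the series is an entire function of $K\in C(\overline W^2)$. On bounded sets of kernels it has a majorant whose product with any power of $N$ is $\lambda$-integrable. The same holds for its derivatives by Cauchy's estimates, so we may differentiate under the integral sign. In particular, for a smooth family $K^\theta$ with positive densities, the score $S_W=S_W(\theta)=\nabla_\theta\log f^\theta_W(X\cap W)$ satisfies
\begin{equation}\label{scoreid}
\E_\theta S_W=0,\qquad \nabla_\theta\E_\theta h=\E_\theta[hS_W],\qquad \E_\theta[S_W\mid X\cap Q]=S_Q\quad(Q\subset W),
\end{equation}
for any function $h$ of $X\cap W$ bounded by a polynomial in $N$. The Fisher information $I_W(\theta)$ is the covariance matrix of $S_W$.

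We use two further properties of DPPs with Hermitian kernels.

\begin{theo}[\cite{Ghosh,Lyons}]\label{NA}
Two square integrable increasing functions of the restrictions of a DPP to two disjoint sets have non-positive covariance.
\end{theo}

\begin{theo}[{\cite[Theorem 3.5]{PP}}]\label{conc}
Let $h$ be a function of $X\cap W$ that changes by at most $1$ when a point is added. Then, for all $a>0$,
$$\PP(|h-\E h|\ge a)\le5\exp\left(-\frac{a^2}{16(a+2\E N(W))}\right).$$
\end{theo}

\section{Likelihood of band-limited DPPs}\label{sec:lik}

\subsection{The model}

We fix a spectral profile $g$ subject to the following assumption.

\medskip
\noindent{\bf Condition $(\mathcal S)$}: $g:\R^d\to[0,1]$ is a non-increasing function of $\|\xi\|$, it vanishes for $\|\xi\|>1$, and $g(\xi)\ge1-c\|\xi\|^2$ for some $c>0$.
\medskip

For $0<p<1$ and $R>0$, we set $\theta=(\log p,\log R)$ and
\begin{equation}\label{model}
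K^\theta(x,y)=p\int_{\R^d}g(\xi/R)\,e_\xi(x-y)\,\der\xi .
\end{equation}
The intensity is $\rho=pR^d\int g$, so $p$ is the ratio of $\rho$ to its largest admissible value. For asymptotic statements we use the following windows.

\medskip
\noindent{\bf Condition $(\mathcal W)$}: $W_n=\ell_nV$, where $\ell_n\to\infty$ and $V$ is a window with $|\partial V|=0$.

\subsection{Theoretical results}

Our central result is a non-asymptotic bound on the score.

\begin{prop}\label{bound}
Assume $(\mathcal S)$ and let $p_0<1$. There is $C=C(d,g,p_0)$ such that, for every window $W$, every $p\le p_0$ and every $R>0$,
$$\E_\theta\|S_W\|^2\le CR^d|W|,\qquad \E_\theta\|S_W\|^4\le C\big(R^d|W|+R^{2d}|W|^2\big).$$
\end{prop}

Integrating along a segment, we see that the squared Hellinger distance between $f_W^\theta$ and $f_W^{\theta'}$ is $O(|W|\|\theta-\theta'\|^2)$ on compact sets of parameters. Hence no estimator can converge faster than $|W|^{-1/2}$ uniformly on a neighbourhood of a parameter. The next proposition identifies the limiting experiment at this scale. We write $\Delta_n(\theta)=|W_n|^{-1/2}S_{W_n}(\theta)$.

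\begin{prop}\label{lan}
Assume $(\mathcal S)$ and $(\mathcal W)$. For every $\theta$, the matrix $I_{W_n}(\theta)/|W_n|$ converges to a positive definite matrix $J(\theta)$ that does not depend on $V$. Under $\PP_\theta$, the vector $\Delta_n(\theta)$ converges in distribution to $\mathcal N(0,J(\theta))$, and for all $u\in\R^2$,
\begin{equation}\label{lanexp}
\log\frac{f_{W_n}^{\theta+u/\sqrt{|W_n|}}}{f_{W_n}^\theta}=u\cdot\Delta_n(\theta)-\frac12u\cdot J(\theta)u+o_\PP(1).
\end{equation}
\end{prop}

\begin{corr}\label{mle}
Under the same assumptions, let $\Theta\subset(-\infty,0)\times\R$ be a compact set whose interior contains the true parameter $\theta^*$. Let $\hat\theta_n$ be any measurable maximizer of the likelihood on $\Theta$. Then
$$\sqrt{|W_n|}\,(\hat\theta_n-\theta^*)=J(\theta^*)^{-1}\Delta_n(\theta^*)+o_\PP(1),$$
and this vector converges to $\mathcal N(0,J(\theta^*)^{-1})$ in distribution and with all its moments. Moreover, $2\log(f_{W_n}^{\hat\theta_n}/f_{W_n}^{\theta^*})$ converges in distribution to $\chi^2_2$.
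\end{corr}

The MLE is therefore asymptotically efficient in the sense of H\'ajek and Le Cam \cite{IH}.

\section{Application to the Bessel-type family}\label{sec:bessel}

The Bessel-type kernels of \cite{BL16}, with range $\alpha$ and shape $\sigma\ge0$, correspond to
$$g(\xi)=(1-\|\xi\|^2)^{\sigma/2}\one_{\|\xi\|\le1},\qquad R=\frac{\sqrt{(\sigma+d)/2}}{\pi\alpha}.$$
They all satisfy $(\mathcal S)$. In this section we take $\sigma=0$, which is the discontinuous case considered in \cite{PL}.

\subsection{Estimation of the intensity}

It is shown in \cite{PL} that $N(W)/|W|$, when admissible, maximizes the approximate likelihood in $\rho$. For the exact likelihood this remains true asymptotically, and the intensity is orthogonal to the range.

\begin{prop}\label{intensity}
Let $g=\one_{\|\xi\|\le1}$ and assume $(\mathcal W)$. There is $\kappa_d(p)\in(0,\infty)$ such that
\begin{equation}\label{Jbessel}
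u\cdot J(\theta)u=\frac{\rho}{1-p}(u_1+du_2)^2+\rho\,\kappa_d(p)\,u_2^2 .
\end{equation}
In the setting of Corollary~\ref{mle}, with true values $(\rho,\alpha)$, the MLE satisfies $\hat\rho_n=N(W_n)/|W_n|+o_\PP(|W_n|^{-1/2})$. The vector $\sqrt{|W_n|}(\hat\rho_n-\rho,\hat\alpha_n-\alpha)$ has a centred Gaussian limit with independent coordinates, of variances $\rho(1-p)$ and $\alpha^2/(\rho\kappa_d(p))$.
\end{prop}

Formula \eqref{Jbessel} also shows that the constant in Proposition~\ref{bound} must diverge as $p_0\to1$.

\subsection{Estimation of the standard errors}

Standard errors are usually derived from the Hessian of the log-likelihood, on the grounds that it is close to its expectation. This fails in dimension one, even for the exact likelihood at the true parameter.

\begin{prop}\label{obs}
Let $d=1$ and $g=\one_{[-1,1]}$. Let $O_W=-\partial_R^2\log f_W^\theta$, the derivative being taken at fixed $p$. Then $O_W\ge0$ for every configuration. If $W_n$ are intervals with $|W_n|\to\infty$, then under $\PP_\theta$ the ratio $O_{W_n}/\E_\theta O_{W_n}$ converges in distribution to an exponential variable with mean one.
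\end{prop}

By Corollary~\ref{mle}, confidence regions based on the likelihood ratio have the correct asymptotic level in every dimension.

\section{Conclusion}\label{sec:concl}

Below the maximal intensity, the radius of the spectral support of a Bessel-type DPP is a regular parameter. The anomalies reported in \cite{PL} are therefore not the sign of a non-standard limit for the exact MLE.

Our results concern the exact likelihood, and we have not shown that the approximations of \cite{LMR,PL} share its efficiency. We have no closed formula for $\kappa_d(p)$. Finally, Proposition~\ref{obs} relies on an identity specific to $d=1$, and we leave open the behaviour of the observed information for $d\ge2$.

\section{Proofs of Sections \ref{sec:lik} and \ref{sec:bessel}}\label{sec:proofs}

If $X$ has parameters $(p,R)$, then $RX$ has parameters $(p,1)$, and the score of $X$ on $W$ equals the score of $RX$ on $RW$. We may therefore take $R=1$ in Sections~\ref{sec:freq} and \ref{sec:bound}. There we write $\E_p$ for the expectation, assume $p\le p_0$ and set $\beta=1/(1-p_0)$. The constants $C$ depend only on $d,g,p_0$ and on the exponent $m$ when there is one.

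\subsection{The score in the frequency domain}\label{sec:freq}

Let $H=L^2(g(\xi)\der\xi)$ and $k_x(\xi)=e^{-2i\pi x\cdot\xi}$, so that $K(x,y)=p\langle k_x,k_y\rangle$. Define
$$T=\int_Wk_xk_x^*\,\der x,\qquad B=(\Id-pT)^{-1}.$$
Plancherel's theorem and $g\le1$ give $0\le T\le\Id$, and we have $L_{[W]}(x,y)=p\langle k_x,Bk_y\rangle$. For a finite set $X\subset W$, let $\Gamma:\C^X\to H$ have columns $k_x$, $x\in X$. This map is injective, so $f_W(X)>0$. We set
$$M=B-B\Gamma(\Gamma^*B\Gamma)^{-1}\Gamma^*B,\qquad A=\Id-M .$$
Then $0\le M\le\beta\,\Id$, $\ker M=\ran\Gamma$, $\|A\|\le\beta$ and $\|A\|_1\le\beta(\tr T+N)$. The operator $M$ inverts the compression of $\Id-pT$ to $(\ran\Gamma)^\perp$, that is,
\begin{equation}\label{char}
u=Ma\quad\Longleftrightarrow\quad\Gamma^*u=0\ \text{ and }\ u-pTu-a\in\ran\Gamma .
\end{equation}

For $y\in W\setminus X$, let
$$u_y=Mk_y,\qquad q_y=\langle k_y,u_y\rangle\in(0,C],\qquad v_y=u_y/\sqrt{q_y}.$$
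The function $v_y$ is continuous by \eqref{char}, and $\|v_y\|^2\le\|M\|\le1/(1-p)$. Taking Schur complements gives
\begin{equation}\label{add}
f_W(X\cup\{y\})=pq_yf_W(X),\qquad A(X\cup\{y\})=A(X)+v_yv_y^*,
\end{equation}
and differentiating the inverse gives
\begin{equation}\label{drift}
-\partial_pA=MTM=\int_Wq_y\,v_yv_y^*\,\der y\le\beta^2\,\Id .
\end{equation}

We now relate $A$ to the derivatives of $f_W$. For $\phi\in C(\overline W)$, let $\phi_X$ be its restriction to $X$, and let $\tilde\phi$ be the continuous solution of $\tilde\phi=\phi+\int_WK(\cdot,y)\tilde\phi(y)\der y$. Consider the continuous Hermitian form
$$G(\psi,\phi)=\tilde\psi_X^*\,L_{[W]}[X]^{-1}\tilde\phi_X-\int_W\bar\psi\,\tilde\phi .$$
The density \eqref{dens} is the Fredholm determinant of
$$\begin{pmatrix}\Id-\mathcal K_W&K_{W,X}\\-K_{X,W}&K[X]\end{pmatrix}\quad\text{on }L^2(W)\oplus\C^X,$$
where the off-diagonal blocks are the restrictions of $K$. Adding $\phi\otimes\bar\psi$ to $K$ adds the rank one operator $\binom{\phi}{\phi_X}(-\psi^*,\psi_X^*)$ to this matrix. Block inversion then yields
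\begin{equation}\label{rank}
\frac{f_W(X;K+\sum_at_a\,\phi_a\otimes\bar\psi_a)}{f_W(X;K)}=\det\big(\delta_{ab}+t_b\,G(\psi_a,\phi_b)\big)_{a,b}.
\end{equation}
If $\psi(x)=\langle k_x,a\rangle$ and $\phi(x)=\langle k_x,b\rangle$ with $a,b\in H$, then $\tilde\phi(x)=\langle k_x,Bb\rangle$, so that
$$pG(\psi,\phi)=\langle a,(B-M)b\rangle-p\langle a,TBb\rangle=\langle a,Ab\rangle .$$
Thus $A$ has the continuous kernel $A(\xi,\eta)=pG(e_\xi,e_\eta)$ with respect to $g(\eta)\der\eta$.

For $0<t<1$, let $r_t\in(0,1]$ be the radius of the ball $\{g>t\}$. Let $\mathsf s_t$ be the surface measure on its boundary, with total mass $|\mathsf s_t|$. Since $g(\xi)=\int_0^1\one_{\|\xi\|<r_t}\der t$ almost everywhere, \eqref{model} and \eqref{rank} give the two coordinates of the score:
\begin{equation}\label{score}
S_W^{(1)}=\int A(\xi,\xi)g(\xi)\,\der\xi=\tr A,\qquad S_W^{(2)}=\int_0^1r_t\int A(\xi,\xi)\,\mathsf s_t(\der\xi)\,\der t .
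\end{equation}
By \eqref{add}, \emph{both are increasing functions of $X$}.

Finally, $A=\Gamma(\Gamma^*B\Gamma)^{-1}\Gamma^*B-pTM$, so $\partial_p\log f_W=\tr A/p=N/p-\int_Wq_y\der y$. The first identity in \eqref{add} gives $\E_p[Nh(X)]=p\,\E_p\int_Wq_yh(X\cup\{y\})\der y$. Let $\Phi$ be a continuous polynomial on trace class operators with $\Phi(0)=0$. Combining the last two identities with \eqref{drift}, we get
\begin{equation}\label{fwd}
\frac{\der}{\der p}\E_p\Phi(A)=\E_p\int_Wq_y\big[\Phi(A+v_yv_y^*)-\Phi(A)-\Phi'(A)(v_yv_y^*)\big]\der y .
\end{equation}
All integrands are bounded by polynomials in $N$, which justifies the differentiation. At $p=0$ we have $X=\emptyset$ and $A=0$, so $\E_0\Phi(A)=0$.

\subsection{Proof of Proposition \ref{bound}}\label{sec:bound}

For a measurable function $D$ with values in $[0,1]$, we write $A_D=D^{1/2}AD^{1/2}$. The first lemma bounds $A_D$ in terms of the vectors $v_y$.

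\begin{lem}\label{growth}
For every integer $m\ge2$,
$$\E_p\tr A_D^{2m-2}\le C\int_0^p\E_s\int_Wq_y\|D^{1/2}v_y\|^{2m}\,\der y\,\der s .$$
\end{lem}

\begin{proof}
Let $r=2m-2$ and $z=D^{1/2}v_y$, and apply \eqref{fwd} to $\Phi(A)=\tr A_D^r$. The bracket is a sum of at most $2^r$ products $\prod_{l=1}^j\langle z,A_D^{n_l}z\rangle$, with $2\le j\le r$ and $\sum_ln_l=r-j$. By H\"older's inequality for the spectral measure of $z$, such a product has modulus at most
$$\|z\|^{2j-2}\langle z,|A_D|^{r-j}z\rangle\le C\|z\|^{j}\langle z,|A_D|^{r-j}z\rangle\le C\big(\|z\|^{2m}+\langle z,A_D^rz\rangle\big).$$
Here we used $\|z\|^2\le\beta$, and then $\|z\|^j|a|^{r-j}\le\|z\|^r+a^r$ for real $a$. By \eqref{drift}, $\int_Wq_y\langle z,A_D^rz\rangle\der y\le\beta^2\tr A_D^r$. Gronwall's lemma concludes the proof.
\end{proof}

The second lemma goes in the opposite direction, and holds for every configuration. The definition of $u_y$ makes sense with $g$ replaced by any compactly supported weight $0\le\gamma\le1$ with $\int\gamma>0$. We denote the result by $u_y^\gamma$, keeping $p$, $W$ and $X$ fixed. Substitution in \eqref{char} shows that $u_y^{\gamma(\cdot-h)}(\xi)=e^{-2i\pi h\cdot y}u_y^\gamma(\xi-h)$. Hence
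\begin{equation}\label{shift}
\big|u_y^{\gamma(\cdot-h)}(\xi+h)\big|=\big|u_y^\gamma(\xi)\big| .
\end{equation}

\begin{lem}\label{stab}
Let $0\le w\le\gamma\le g$ with $\int\gamma>0$, $w\le Dg$ and $g-\gamma\le Dg$. For every integer $m\ge1$,
$$\int_Wq_y\left(\frac1{q_y}\int|u_y^\gamma-u_y|^2\,w\,\der\xi\right)^m\der y\le C\tr A_D^{2m}.$$
\end{lem}

\begin{proof}
On $\{g>0\}$, let $\chi=\gamma/g$ and $\eta=1-\chi$. Then
\begin{equation}\label{pos}
\Id-A_\eta=\chi+\eta^{1/2}M\eta^{1/2}.
\end{equation}
A vector $z$ in the kernel of this operator satisfies $\chi z=0$ and $z=\eta^{1/2}z\in\ran\Gamma$. It is an exponential sum vanishing on a set of positive measure, so $z=0$. Since $A_\eta$ is compact, $\Id-A_\eta$ is invertible.

For $a\in H$, define
$$u=M^{1/2}a,\qquad z=(\Id-A_\eta)^{-1}\eta^{1/2}u,\qquad u'=u+A\eta^{1/2}z .$$
Then $\eta^{1/2}u'=z$ and $\chi u'=u-M\eta^{1/2}z$. When $a=M^{1/2}k_y$, this reads $\chi u'=M(k_y-\eta u')$, and \eqref{char} gives
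$$\Gamma^*(\chi u')=0,\qquad u'-pT(\chi u')-k_y\in\ran\Gamma .$$
These are the equations \eqref{char} for the weight $\gamma$. So in this case $u=u_y$, and $u'=u_y^\gamma$ on $\{\gamma>0\}$.

For general $a$, \eqref{pos} gives $\|\chi^{1/2}z\|^2+\|M^{1/2}\eta^{1/2}z\|^2=\langle M^{1/2}\eta^{1/2}z,a\rangle$. Both norms on the left are therefore at most $\|a\|$, and
$$\|\chi^{1/2}u'\|^2=\|\chi u'\|^2+\|\chi^{1/2}z\|^2\le(4\beta+1)\|a\|^2 .$$
As $w/g\le\chi$, it follows that the operator
$$F:a\mapsto(w/g)^{1/2}(u'-u)=(w/g)^{1/2}A\eta^{1/2}(\Id-A_\eta)^{-1}\eta^{1/2}M^{1/2}a$$
has norm at most $C$.

Let $P$ be the spectral projection of $A_\eta$ on $[1/2,\infty)$. Write $F=F_1+F_2$ by inserting $P$ and $\Id-P$, respectively, next to the inverse. Since $w/g\le D$ and $\eta\le D$, both $(w/g)^{1/2}A\eta^{1/2}$ and $A_\eta$ are obtained by multiplying $A_D$ by contractions. Consequently $\|F_2\|\le C$ and $\|F_2\|_{2m}\le C\|A_D\|_{2m}$. The operator $F_1=F-F_2$ has norm at most $C$, and its rank is at most $\operatorname{rank}P\le2^{2m}\tr A_D^{2m}$. Thus $\|F\|_{2m}^{2m}\le C\tr A_D^{2m}$.

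The unit vectors $a_y=M^{1/2}k_y/\sqrt{q_y}$ satisfy $\int_Wq_ya_ya_y^*\der y=M^{1/2}TM^{1/2}\le\beta\,\Id$. By Jensen's inequality, the quantity to be bounded is
\[\int_Wq_y\|Fa_y\|^{2m}\der y\le\int_Wq_y\langle a_y,(F^*F)^ma_y\rangle\der y\le\beta\|F\|_{2m}^{2m}.\qedhere\]
\end{proof}

We now thicken the spheres in \eqref{score}. For $j\ge0$, let $U_{j,t}$ be the uniform distribution on the shell $\Omega_{j,t}=\{\xi:r_t-2^{-j}\le\|\xi\|<r_t\}$, and set
$$\nu_j=\int_0^1|\mathsf s_t|\,U_{j,t}\,\der t,\qquad\mu_j(y)=\|v_y\|_{L^2(\nu_j)},\qquad D_j=\frac1g\int_0^1\one_{\Omega_{j,t}}\,\der t .$$
Note that $D_0=1$. We put $D_{-1}=D_0$ and $\mu_{-1}=\mu_0$. The volumes of the shells satisfy $2^j\le|\mathsf s_t|/|\Omega_{j,t}|\le d\max(2^j,1/r_t)$. By $(\mathcal S)$, the function $1/r_t$ is non-decreasing and integrable on $(0,1)$, so $\int_0^{g(\xi)}\der t/r_t\le Cg(\xi)$. The density of $\nu_j$ thus lies between $2^jD_jg$ and $C2^jg$, and
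\begin{equation}\label{apriori}
2^j\|D_j^{1/2}v_y\|^2\le\mu_j(y)^2\le C2^j .
\end{equation}

\begin{lem}\label{scales}
For all $j\ge0$, $m\ge1$ and every configuration,
$$\int_Wq_y|\mu_{j+1}(y)-\mu_j(y)|^{2m}\der y\le C2^{jm}\tr A_{D_{j-1}}^{2m}.$$
\end{lem}

\begin{proof}
Let $\delta=2^{-j}$. For each $t$ we couple $\xi\sim U_{j,t}$ and $\xi'\sim U_{j+1,t}$. If $r_t\le\delta/2$, the two laws coincide and we take $\xi'=\xi$. Otherwise we draw the two norms independently, and we draw the direction of $\xi'$ uniformly among the unit vectors within distance $\delta/r_t$ of the direction of $\xi$. In this second case $\|\xi-\xi'\|\le2\delta$, both shells have volume at least $cr_t^{d-1}\delta$, and the cap has relative measure at least $c(\delta/r_t)^{d-1}$. The joint density multiplied by $|\mathsf s_t|$ is then at most $C\delta^{-d-1}$. The triangle inequality in $L^2$ of the coupling gives
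\begin{equation}\label{coupl}
|\mu_{j+1}(y)-\mu_j(y)|^2\le\frac C{\delta^{d+1}}\int_{\|h\|\le2\delta}\frac1{q_y}\int\big(|u_y(\xi+h)|-|u_y(\xi)|\big)^2w_h(\xi)\,\der\xi\,\der h,
\end{equation}
where $w_h(\xi)=\int_0^1\one\{\xi\in\Omega_{j,t},\ \xi+h\in\Omega_{j,t}\}\der t$.

Fix $h$ such that $\int w_h>0$, and let $\gamma=\min(g,g(\cdot+h))$. Clearly $w_h\le\gamma$ and $w_h\le D_{j-1}g$. If $\|\xi\|<r_t\le\|\xi+h\|$, then $\|\xi\|\ge r_t-2\delta$, whence $g-\gamma\le D_{j-1}g$ almost everywhere. So Lemma~\ref{stab} applies to $(w_h,\gamma)$ with $D=D_{j-1}$. Replacing $h$ by $-h$, it also applies to $(w_h(\cdot-h),\gamma(\cdot-h))$. By \eqref{shift},
$$\big||u_y(\xi+h)|-|u_y(\xi)|\big|\le\big|u_y-u_y^{\gamma(\cdot-h)}\big|(\xi+h)+\big|u_y-u_y^\gamma\big|(\xi).$$
It remains to raise \eqref{coupl} to the power $m$, apply Jensen's inequality to the average over $h$, and integrate against $q_y\der y$.
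\end{proof}

\begin{lem}\label{key}
For every integer $m\ge2$, we have $\E_p\int_Wq_y\mu_j(y)^{2m}\der y\le C|W|$, uniformly in $j$ and $p\le p_0$.
\end{lem}

\begin{proof}
Let $b_{j,m}(p)=\big(|W|^{-1}\E_p\int_Wq_y\mu_j(y)^{2m}\der y\big)^{1/(2m)}$. By \eqref{apriori}, $b_{j,m}\le C2^{j/2}$. Lemma~\ref{growth} with \eqref{apriori}, and Lemma~\ref{scales} with Minkowski's inequality, give respectively
\begin{align}
|W|^{-1}\E_p\tr A_{D_j}^{2m-2}&\le C2^{-jm}\int_0^pb_{j,m}(s)^{2m}\der s,\label{r1}\\
b_{j+1,m}(p)&\le b_{j,m}(p)+C\big(2^{jm}|W|^{-1}\E_p\tr A_{D_{j-1}}^{2m}\big)^{1/(2m)}.\label{r2}
\end{align}
We use these inequalities twice. First, since $\tr A_D^{2m}\le\beta^2\tr A_D^{2m-2}$, they imply
$$b_{j+1,m}(p)\le b_{j,m}(p)+C\left(\int_0^pb_{j-1,m}(s)^{2m}\der s\right)^{1/(2m)}.$$
For $\tau>0$, the numbers $c_j=\sup_{p\le p_0}e^{-\tau p}b_{j,m}(p)$ therefore satisfy $c_{j+1}\le c_j+C\tau^{-1/(2m)}c_{j-1}$, with $c_{-1}=c_0\le C$. Choosing $\tau$ such that $1+C\tau^{-1/(2m)}\le2^{1/(4m)}$, we obtain
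$$b_{j,m}(p)^{2m}\le C2^{j/2}\qquad\text{for every }m\ge2 .$$
Second, we insert this bound in \eqref{r1}, with $m+1$ in place of $m$. This gives $|W|^{-1}\E_p\tr A_{D_j}^{2m}\le C2^{-j(m+1/2)}$. Now \eqref{r2} becomes $b_{j+1,m}\le b_{j,m}+C2^{-j/(4m)}$, and these increments are summable.
\end{proof}

We can now prove the proposition. Let
$$\Sigma_j=\int_0^1r_t|\mathsf s_t|\int A(\xi,\xi)\,U_{j,t}(\der\xi)\,\der t .$$
This is the trace of the product of $A$ with a bounded function. By \eqref{score}, $\Sigma_0=dS_W^{(1)}$, and $\Sigma_j\to S_W^{(2)}$ for every configuration. Fix $a\in[0,1]^2$ and let $\Sigma=a_1\Sigma_0/d+a_2\Sigma_j$. Adding the point $y$ increases $\Sigma$ by an amount $0\le\omega_y\le\mu_0(y)^2+\mu_j(y)^2$. By \eqref{fwd} and Lemma~\ref{key},
\begin{align*}
\frac{\der}{\der p}\E_p\Sigma^2&=\E_p\int_Wq_y\omega_y^2\,\der y\le C|W|,\\
\frac{\der}{\der p}\E_p\Sigma^4&\le\E_p\int_Wq_y(8\Sigma^2\omega_y^2+3\omega_y^4)\,\der y\le4\E_p\Sigma^4+C(|W|+|W|^2),
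\end{align*}
where we used $(\int_Wq_y\omega_y^2)^2\le C|W|\int_Wq_y\omega_y^4$. Gronwall's lemma, followed by Fatou's lemma as $j\to\infty$, proves Proposition~\ref{bound}.

The bound on the fourth moment also makes $\Sigma^2$ uniformly integrable in $j$. The first line and polarization thus give, at $R=1$,
\begin{equation}\label{lip}
\|I_W(\log p,0)-I_W(\log p',0)\|\le C|W|\,|p-p'|\qquad(p,p'\le p_0).
\end{equation}

\subsection{Proof of Proposition \ref{lan}}

\emph{Convergence of the information.} Let $a\in\R_+^2$ and $F_W=a\cdot S_W$, which is increasing. Let $Q_i$ be finitely many disjoint windows in $W$, and let $h_i$ be square integrable increasing functions of $X\cap Q_i$. By \eqref{scoreid}, $\Cov(F_W,h_i)=\Cov(F_{Q_i},h_i)$. Expanding the variance and using Theorem~\ref{NA}, we get
\begin{multline}\label{pyth}
\Var\Big(F_W-\sum_ih_i\Big)+\sum_{i\ne l}|\Cov(h_i,h_l)|\\
=\Var F_W-\sum_i\Var F_{Q_i}+\sum_i\Var(F_{Q_i}-h_i).
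\end{multline}
The choice $h_i=F_{Q_i}$ shows that $W\mapsto\Var F_W$ is superadditive. It is also translation invariant, and $\iota=\sup_{b>0}b^{-d}\Var F_{[0,b)^d}$ is finite by Proposition~\ref{bound}. Packing $\ell V$ with cubes gives $\liminf_{\ell\to\infty}\ell^{-d}\Var F_{\ell V}\ge\iota|V|$. The same bound for the complement of $V$ in a larger cube gives, by superadditivity, the matching upper limit.

By polarization, $I_{\ell V}(\theta)/|\ell V|$ has a limit $J(\theta)$ independent of $V$. Scaling and \eqref{lip} show moreover that
\begin{equation}\label{unif}
I_{W_n}(\theta_n)/|W_n|\to J(\theta)\qquad\text{whenever }\theta_n\to\theta .
\end{equation}

\emph{Asymptotic normality of the score.} From now on, the $Q_i$ are the cubes of the grid of mesh $b$ that lie in $W_n$, and $Q=[0,b)^d$. Let $\varepsilon_b=\|J(\theta)-b^{-d}I_Q(\theta)\|$, which tends to $0$ as $b\to\infty$. Apply \eqref{pyth} with $h_i=F_{Q_i}$, for $a=(1,0)$, $(0,1)$ and $(1,1)$. Writing $\bar F_i=S^{(1)}_{Q_i}+S^{(2)}_{Q_i}$, we obtain
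$$\limsup_n\frac1{|W_n|}\Big(\E\Big\|S_{W_n}-\sum_iS_{Q_i}\Big\|^2+\sum_{i\ne l}|\Cov(\bar F_i,\bar F_l)|\Big)\le C\varepsilon_b .$$
For $u\in\R^2$, the functions $\|u\|\bar F_i\pm u\cdot S_{Q_i}$ are increasing. Lemma~\ref{newman} and the central limit theorem for independent copies of $S_Q$ yield
$$\limsup_n\Big|\E e^{iu\cdot\Delta_n(\theta)}-e^{-u\cdot I_Q(\theta)u/(2b^d)}\Big|\le C_u(\varepsilon_b+\sqrt{\varepsilon_b}).$$
Letting $b\to\infty$ proves the convergence of $\Delta_n(\theta)$.

\emph{Approximation of the score near $\theta$.} Fix $u\in\R^2$ and $0<\varepsilon<1$. For $c=1,2$, let $h^{(c)}$ be the truncation of $S_Q^{(c)}(\theta)$ to a large interval. It is bounded and increasing. By \eqref{scoreid},
$$\Var_{\theta'}\big(S_Q^{(c)}(\theta')-h^{(c)}\big)-\Var_{\theta'}S_Q^{(c)}(\theta')=\Var_{\theta'}h^{(c)}-2\,\partial_{\theta'_c}\E_{\theta'}h^{(c)},$$
which is continuous in $\theta'$. Let $h_i$ be the translate of $(h^{(1)},h^{(2)})$ to $Q_i$, and let $Y_n=|W_n|^{-1/2}\sum_iu\cdot(h_i-\E_\theta h_i)$. Apply \eqref{pyth} to each coordinate under $\PP_{\theta_n}$, and use \eqref{unif}. If $b$ and then the truncation level are large enough, we get
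\begin{equation}\label{approx}
\limsup_n\Var_{\theta_n}\big(u\cdot\Delta_n(\theta_n)-Y_n\big)\le\varepsilon^2\qquad\text{whenever }\theta_n\to\theta .
\end{equation}

\emph{Expansion of the likelihood.} For $t\in[0,1]$, let $\theta_t=\theta+tu/\sqrt{|W_n|}$ and $\psi_t=(f_{W_n}^{\theta_t})^{1/2}$. Set $\tau^2=u\cdot J(\theta)u$. By \eqref{unif} and \eqref{approx}, for large $n$ and uniformly in $t$,
$$\partial_t\E_{\theta_t}Y_n=\Cov_{\theta_t}\big(Y_n,u\cdot\Delta_n(\theta_t)\big)=\tau^2+O(\varepsilon).$$
Hence $\E_{\theta_t}Y_n=t\tau^2+O(\varepsilon)$, and \eqref{approx} gives
$$\partial_t\psi_t=\tfrac12\,u\cdot\Delta_n(\theta_t)\,\psi_t=\tfrac12(Y_n-t\tau^2)\psi_t+\mathcal R_t,\qquad\|\mathcal R_t\|_{L^2(\lambda)}\le C\varepsilon,$$
with $C$ independent of $\varepsilon$. We solve this linear equation for each configuration in $\{|Y_n|\le L\}$, and obtain
$$\E_\theta\Big[\one_{|Y_n|\le L}\Big(\frac{\psi_1}{\psi_0}-e^{Y_n/2-\tau^2/4}\Big)^2\Big]\le Ce^L\varepsilon^2 .$$
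For large $n$ we also have $\PP_\theta(|Y_n|>L)\le C/L^2$ and $\E_\theta(Y_n-u\cdot\Delta_n(\theta))^2\le2\varepsilon^2$. Letting $n\to\infty$, then $\varepsilon\to0$, then $L\to\infty$ proves \eqref{lanexp}.

\emph{Positivity.} By \eqref{lanexp} and Fatou's lemma, $\liminf_n\int\psi_0\psi_1\der\lambda\ge e^{-\tau^2/8}$. Lemma~\ref{affinity} then gives $e^{-u\cdot J(\theta)u/8}\le5e^{-c\|u\|^2}$ for all $u$. So $J(\theta)$ is positive definite.

\subsection{Proof of Corollary \ref{mle}}

We follow the method of \cite{IH}. Let $\Theta_0$ be a compact rectangle of parameters whose interior contains $\Theta$. For $\theta=\theta^*+u/\sqrt{|W_n|}\in\Theta_0$, let $Z_n(u)=(f^\theta_{W_n}/f^{\theta^*}_{W_n})^{1/4}$. For large $n$, Proposition~\ref{bound} and Lemma~\ref{affinity} give
$$\E_{\theta^*}\|\nabla Z_n(u)\|^4=4^{-4}\,\E_\theta\|\Delta_n(\theta)\|^4\le C,\qquad\E_{\theta^*}Z_n(u)^2\le5e^{-c\|u\|^2}.$$
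On a unit square $\Pi$, Morrey's inequality bounds the $1/2$-H\"older seminorm of $Z_n$ by $C\|\nabla Z_n\|_{L^4(\Pi)}$. Averaging over a subsquare of side $\eta\le1$, we get
$$\sup_\Pi Z_n\le\eta^{-1}\|Z_n\|_{L^2(\Pi)}+C\eta^{1/2}\|\nabla Z_n\|_{L^4(\Pi)} .$$
Take expectations, optimize in $\eta$, and sum over the unit grid squares that meet $\sqrt{|W_n|}(\Theta-\theta^*)\cap\{\|u\|>L\}$. Since $\hat u_n=\sqrt{|W_n|}(\hat\theta_n-\theta^*)$ satisfies $Z_n(\hat u_n)\ge1$, Markov's inequality yields
\begin{equation}\label{tail}
\PP_{\theta^*}(\|\hat u_n\|>L)\le Ce^{-c'L^2}.
\end{equation}

The H\"older bound also gives stochastic equicontinuity of $Z_n$, so \eqref{lanexp} holds uniformly for $u$ in compact sets. The quadratic function in \eqref{lanexp} is strongly concave. Its maximum equals $\frac12\Delta_n\cdot J^{-1}\Delta_n$ and is attained at $J^{-1}\Delta_n$. With \eqref{tail}, this proves the expansion of $\hat u_n$ and the $\chi_2^2$ limit. The convergence of moments follows from \eqref{tail}.

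\subsection{Proof of Proposition \ref{intensity}}

Take $R=1$. By \eqref{fwd} and the identity $\E_p\int_Wq_y\der y=\E_pN/p$,
$$\frac{\der}{\der p}\E_p(\tr A)^2=\E_p\int_Wq_y\|v_y\|^4\der y\le\frac{|W|\int g}{(1-p)^2}.$$
Hence $\Var S_W^{(1)}\le\rho|W|/(1-p)$. By \eqref{scoreid}, $\Cov(S_W^{(1)},N)=\rho|W|$ and $\Cov(S_W^{(2)},N)=d\rho|W|$. Moreover, $\Var N(W_n)/|W_n|\to\rho-p^2\int g^2=\rho(1-p)$. It follows that
$$\Var\Big(S^{(1)}_{W_n}-\frac{N(W_n)}{1-p}\Big)=o(|W_n|).$$
Thus $J_{11}=\rho/(1-p)$ and $J_{12}=d\rho/(1-p)$. Scaling and the positivity of $J$ give \eqref{Jbessel}.

The first coordinate of the relation $J\hat u_n=\Delta_n+o_\PP(1)$ now reads
$$\rho\sqrt{|W_n|}\,\log(\hat\rho_n/\rho)=\frac{N(W_n)-\rho|W_n|}{\sqrt{|W_n|}}+o_\PP(1).$$
The remaining claims follow by the delta method.

\subsection{Proof of Proposition \ref{obs}}

Consider the kernel $p\int_a^be_\xi\otimes\bar e_\xi\,\der\xi$. Translating $[a,b]$ conjugates it by a function of modulus one, so $\log f_W$ depends only on $b-a$. The derivatives of the kernel in $a$ and $b$ are $-p\,e_a\otimes\bar e_a$ and $p\,e_b\otimes\bar e_b$, and its mixed derivative vanishes. By \eqref{rank}, $\partial_a\partial_b\log f_W=p^2|G(e_b,e_a)|^2$. Therefore
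\begin{equation}\label{toda}
O_W=4|\Xi_W|^2,\qquad\Xi_W=pG(e_R,e_{-R}).
\end{equation}
For the empty configuration this is a classical identity for the sine kernel determinant, see \cite{TW}.

By scaling we take $R=1$. Since $\int\partial_R^2f_W\der\lambda=0$, we have
\begin{equation}\label{infoid}
4\E|\Xi_W|^2=\E O_W=\Var S_W^{(2)} .
\end{equation}
For $|\zeta|=1$, let $\phi=e_1+\zeta e_{-1}$ and
$$F_W^\zeta=pG(\phi,\phi)=S_W^{(2)}+2\operatorname{Re}(\zeta\,\Xi_W).$$
This is the score at $t=0$ of the family $K+tp\,\phi\otimes\bar\phi$, which consists of DPP kernels on $W$ for small $t\ge0$. It is thus centred and satisfies $\E[F_W^\zeta\mid X\cap Q]=F_Q^\zeta$. By \eqref{add}, adding the point $y$ increases it by $|\zeta v_y(1)+v_y(-1)|^2$. So \eqref{pyth} holds for $F^\zeta$, with $h_i=F^\zeta_{Q_i}$. Averaging over $\zeta$ and using \eqref{infoid}, we get
$$2\,\E\Big|\Xi_{W_n}-\sum_i\Xi_{Q_i}\Big|^2\le\frac32\Big(\Var S^{(2)}_{W_n}-\sum_i\Var S^{(2)}_{Q_i}\Big)\le(C\varepsilon_b+o(1))|W_n| .$$

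Let the mesh $b$ be irrational and $Q_l=Q+lb$. By stationarity, $\Xi_{Q_l}$ has the law of $e^{-4i\pi lb}\Xi_Q$. Hence $\sum_l\E\Xi_{Q_l}^2=\E\Xi_Q^2\sum_le^{-8i\pi lb}$ stays bounded as $n\to\infty$. By Lindeberg's theorem, the sum of independent copies of the $\Xi_{Q_l}$, divided by $|W_n|^{1/2}$, converges to a rotation invariant complex Gaussian variable with second absolute moment $\Var S_Q^{(2)}/(4b)$.

The functions $S_{Q_l}^{(2)}\pm2\operatorname{Re}(\zeta\Xi_{Q_l})$ are increasing. By Lemma~\ref{newman} and \eqref{pyth}, replacing the independent copies by the actual variables changes the characteristic function by $O(\varepsilon_b)+o(1)$ at each point. Letting $b\to\infty$, we conclude that $\Xi_{W_n}/|W_n|^{1/2}$ converges to a rotation invariant complex Gaussian variable with second absolute moment $J_{22}/4>0$. Its squared modulus is exponential, and \eqref{toda} and \eqref{infoid} complete the proof.

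\appendix
\section{Technical lemmas}

The first lemma is a form of Newman's inequality \cite{New}.

\begin{lem}\label{newman}
Let $Q_1,\dots,Q_m$ be disjoint windows. Let $F_l$ and $h_l$ be real square integrable functions of the restriction of a DPP to $Q_l$, such that $F_l\pm h_l$ are increasing. Then
$$\Big|\E e^{i\sum_lh_l}-\prod_l\E e^{ih_l}\Big|\le2\sum_{l\ne l'}|\Cov(F_l,F_{l'})| .$$
\end{lem}

\begin{proof}
Suppose that $F\pm a$ and $F'\pm a'$ are increasing and depend on disjoint sets. Adding the inequalities $\Cov(F+a,F'\pm a')\le0$ and $\Cov(F-a,F'\mp a')\le0$ of Theorem~\ref{NA} gives $|\Cov(a,a')|\le-\Cov(F,F')$. Take $F=\sum_{l<m}F_l$ and $F'=F_m$, with $a$ the sine or cosine of $\sum_{l<m}h_l$ and $a'$ the sine or cosine of $h_m$. Factoring out $\E e^{ih_m}$ then costs at most $4\sum_{l<m}|\Cov(F_l,F_m)|$, and we conclude by induction.
\end{proof}

\begin{lem}\label{affinity}
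Assume $(\mathcal S)$ and $(\mathcal W)$, and let $\Theta_0$ be a compact set of parameters. There is $c>0$ such that, for large $n$ and all $\theta,\theta'\in\Theta_0$,
$$\int\big(f^\theta_{W_n}f^{\theta'}_{W_n}\big)^{1/2}\der\lambda\le5\exp\big(-c|W_n|\,\|\theta-\theta'\|^2\big).$$
\end{lem}

\begin{proof}
Write $K^\theta(x,y)=\rho\,\varphi(R(x-y))$, where $\varphi$ is even and entire, and $\varphi(z)=1-c_0\|z\|^2+O(\|z\|^4)$ with $c_0>0$. The probability that a cube of side $\varepsilon$ is empty is $\Lambda(\rho\varepsilon^d,R\varepsilon)$, where
$$\Lambda(a,b)=\sum_{m\ge0}\frac{(-a)^m}{m!}\int_{[0,1]^{dm}}\det\big(\varphi(b(x_i-x_l))\big)_{i,l\le m}\der x .$$
The terms with $m\ge2$ are even in $b$ and vanish at $b=0$. So $\Lambda(a,b)=1-a+a^2b^2\Psi(a,b)$ with $\Psi$ entire, and the term $m=2$ gives $\Psi(0,0)>0$. Hence $\partial_b\Lambda>0$ for small $a,b>0$.

Fix $\varepsilon$ small enough for this to hold when $(\rho,R)$ ranges over a compact rectangle of $(0,\infty)^2$ containing all values arising from $\Theta_0$. Then, for $\theta,\theta'\in\Theta_0$, either the intensities or the void probabilities differ by at least $c\|\theta-\theta'\|$. Let $h$ be $N(W_n)$ in the first case, and the number of empty grid cubes of side $\varepsilon$ in $W_n$ in the second. The two expectations of $h$ differ by at least $c'|W_n|\|\theta-\theta'\|$.

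By Theorem~\ref{conc}, the test that compares $h$ with their midpoint has both error probabilities at most $5\exp(-c''|W_n|\|\theta-\theta'\|^2)$. By the Cauchy--Schwarz inequality, the integral in the statement is at most the sum of their square roots.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bar13} Y. Baraud. Estimation of the density of a determinantal process. \emph{Confluentes Math.} 5, 2013.
\bibitem{Bar26} Y. Baraud. Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426, 2026.
\bibitem{BL16} C. A. N. Biscio and F. Lavancier. Quantifying repulsiveness of determinantal point processes. \emph{Bernoulli} 22, 2016.
\bibitem{BL17} C. A. N. Biscio and F. Lavancier. Contrast estimation for parametric stationary determinantal point processes. \emph{Scand. J. Stat.} 44, 2017.
\bibitem{Brunel} V.-E. Brunel, A. Moitra, P. Rigollet and J. Urschel. Rates of estimation for determinantal point processes. \emph{Conference on Learning Theory}, 2017.
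\bibitem{BQS} A. I. Bufetov, Y. Qiu and A. Shamov. Kernels of conditional determinantal measures and the proof of the Lyons--Peres conjecture. arXiv:1612.06751.
\bibitem{CG} T. Claeys and G. Glesner. Determinantal point processes conditioned on randomly incomplete configurations. arXiv:2112.10642.
\bibitem{Ghosh} S. Ghosh. Determinantal processes and completeness of random exponentials: the critical case. \emph{Probab. Theory Related Fields} 163, 2015.
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.} 3, 2006.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{LMR} F. Lavancier, J. M{\o}ller and E. Rubak. Determinantal point process models and statistical inference. \emph{J. R. Stat. Soc. Ser. B} 77, 2015.
\bibitem{Lyons} R. Lyons. Determinantal probability: basic properties and conjectures. \emph{Proceedings of the ICM, Seoul}, vol. IV, 2014.
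\bibitem{Macchi} O. Macchi. The coincidence approach to stochastic point processes. \emph{Adv. Appl. Probab.} 7, 1975.
\bibitem{New} C. M. Newman. Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \emph{Inequalities in Statistics and Probability}, IMS, 1984.
\bibitem{PP} R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.} 23, 2014.
\bibitem{PL} A. Poinas and F. Lavancier. Asymptotic approximation of the likelihood of stationary determinantal point processes. arXiv:2103.02310.
\bibitem{Tani} M. Taniguchi. Non-regular estimation theory for piecewise continuous spectral densities. \emph{Stochastic Process. Appl.} 118, 2008.
\bibitem{TW} C. A. Tracy and H. Widom. Introduction to random matrices. In \emph{Geometric and Quantum Aspects of Integrable Systems}, Springer, 1993.
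\end{thebibliography}

\end{document}
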